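# Persistence Diagrams of Sampled Surfaces – Universality in Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-sample tests on persistence diagrams compare the laws of random diagrams. We determine what these laws retain of the sampled object, asymptotically and in the 1-Wasserstein metric, for closed smooth surfaces with smooth positive densities and Čech filtrations below a fixed small radius. Apart from the long bars, which record the Betti numbers, they retain exactly one invariant: the distribution of the density value $f(X)$. If two surfaces share it, their $n$-point samples can be coupled so that the short bars are at expected distance $O(n^{-c})$ in every degree. Otherwise the degree-0 diagrams are at distance of order at least $\sqrt n$. In particular, a small power of $n$ many degree-0 diagrams cannot separate a uniformly sampled sphere from a torus of equal area, by any test, once the death times carry vanishingly small Cauchy errors. For Lipschitz sums of logarithmic death/birth ratios even the density drops out, up to an error $n^{1/2-c}$. The coupling theorem fails in every dimension above two.

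## 1 Introduction

A common way to compare two shapes is to sample each of them repeatedly, compute a persistence diagram from every sample, and apply a two-sample test. Kwitt et al. [17] constructed a universal kernel for this purpose, so that the test responds to any difference between two laws of bounded diagrams. They applied it to Bubenik's example of a torus and a sphere of equal area [8], and found that degree-0 diagrams already separate the two.

Universality of the kernel does not say how far apart the two laws are, or which properties of the shapes keep them apart. This is delicate for the 1-Wasserstein metric, with respect to which the kernel is continuous. The diagram of $n$ points on a surface has about $n$ bars of length about $n^{-1/2}$. Their total length diverges, and each of them is influenced by the curvature and by the sampling density.

**Contribution.** We settle this question for closed smooth surfaces with smooth positive densities, and for Čech filtrations below a fixed small radius. Call the law of $f(X)$, where $X$ has density $f$, the *profile*. For uniform sampling it carries the same information as the area.

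- Equal profiles allow a coupling under which the short bars are at expected 1-Wasserstein distance $O(n^{-c})$, in all degrees at once. Unequal profiles force a distance of order at least $\sqrt n$ in degree 0 (Theorem 1).
- For *any* two such surfaces and densities, Lipschitz sums of the logarithmic death/birth ratios in degree 1 can be coupled to within $n^{1/2-c}$ with high probability. This is below the central limit scale (Theorem 2).
- For equal profiles and Betti numbers, the maximum mean discrepancy of every stable kernel tends to zero. In degree 0, after a vanishing random perturbation, so does the total variation distance (Section 4).

**Related work.** Laws of large numbers for Betti numbers and diagrams are proved in [15, 13, 11]. Arnal et al. [4] show that sample diagrams of a generic $m$-manifold converge in the $p$-Wasserstein metric exactly when $p>m$. Our case $p=1$, $m=2$ lies in the divergent range.

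Closest to Theorem 1, Vishwanath et al. [24] observe that the first-order limits of Betti numbers depend only on the profile. Closest to Theorem 2, Bobrowski and Skraba discovered [6] and proved [7] that the first-order limit of death/birth ratios is universal; see [19] for singular spaces. For sums over $n$ rescaled bars, these results leave an error $o(n)$, whereas a test can detect differences of order $\sqrt n$. Central limit theorems [3, 16, 15] work at the latter scale, but center each model at its own expectation. We know of no earlier comparison of whole diagram laws on different curved surfaces at this accuracy. Curvature corrections for random geometric graphs are studied in [14].

The main obstacle is that the filtration passes through a percolation threshold, where bars depend on distant points. Alexander [3] brought box-crossing estimates to this setting. Lemma 1(a) adapts an idea of Aizenman et al. [2], who control spanning trees by critical paths and dual paths. Lemma 1(b) is a standard use of decision trees, as in [12], and Lemma 5 is a version of the usual dyadic transport bound [25].

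**Organization.** Section 2 collects definitions and known tools. Section 3 states and proves the two theorems. Section 4 draws the consequences for testing and shows that the dimension matters. Section 5 lists what remains open.

## 2 Background

**Filtrations and diagrams.** A *sampled surface* $(M,f)$ is a closed connected smooth Riemannian surface with a smooth probability density $f>0$. Draw $n$ independent points from $f$. The *intrinsic* filtration consists of the unions of geodesic $r$-balls around them. If $M$ is smoothly and isometrically embedded in a Euclidean space, we may instead use the *ambient* filtration by Euclidean balls. Homology has coefficients in $\mathbb Z/2$.

Fix $\tau>0$ below the convexity radius and, in the ambient case, below half the reach. Bars that die before $\tau$ are *short*, and $F_k$ is the diagram of short bars in degree $k$. The other bars born before $\tau$ are *long*. If the sample is $\epsilon$-dense, the union of balls deformation retracts to $M$ for $2\epsilon<r\le\tau$ [20]. For $2\epsilon<\tau$ there are then exactly $\beta_k(M)$ long bars, all born by $2\epsilon$, and all short bars die by $2\epsilon$.

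We use the nerve theorem and two further facts.

- *Cellular stability* [23]. For monotone functions $g,g'$ on a finite complex, the 1-Wasserstein distance $d_{W,1}$ between the degree-$k$ diagrams is at most $\sum|g(\sigma)-g'(\sigma)|$, summed over simplices of dimensions $k$ and $k+1$.
- *Duality* [9]. For a function $g$ on a closed surface, the finite degree-1 bars $(b,d)$ of $g$ correspond to the finite degree-0 bars $(-d,-b)$ of $-g$. There are no finite bars in higher degrees. This extends from Morse functions to continuous functions by bottleneck stability.

**Norms and kernels.** We regard diagrams as counting measures. For a signed measure $\xi$ on $\mathbb R^2$, let $\|\xi\|=\sup|\xi(\phi)|$, taken over smooth $\phi$ that vanish on the diagonal and satisfy $|\nabla\phi|\le1$. Kantorovich duality (cf. [10]) gives
$$d_{W,1}(F,F')\le\|F-F'\|\le\sqrt2\,d_{W,1}(F,F').$$
The seminorm $\|\xi\|_0\le\sqrt2\|\xi\|$ uses instead the functions $\psi(d-b)$, with $\psi$ smooth and 1-Lipschitz and $\psi(0)=0$. We write $|\xi|$ for the total variation, and $|\xi|_\square$ for the supremum of $|\xi(Q)|$ over axis-parallel squares $Q$.

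A kernel is *stable* if its feature map is Lipschitz for $d_{W,1}$. Examples are the scale-space kernel $k_\sigma$ of [22] and the kernel $\exp(k_\sigma)$ of [17] normalized to have unit diagonal.

**Continuum percolation.** Place unit discs at the points of a planar Poisson process. Their union is the *occupied* set, and its complement is the *vacant* set. At the critical intensity $\lambda_c$, both sets have the following properties [1, Theorems 1.1–1.3].

**(P1)** The probability of crossing a large rectangle of fixed aspect ratio is bounded away from 0 and 1.

**(P2)** The probability of joining a fixed bounded region to distance $s$ is $O(s^{-\alpha})$, for an absolute $\alpha\in(0,1)$.

We also need two inequalities on finite products of standard probability spaces. By *Reimer's inequality* [5], an event of probability $p$ has $q$ disjoint witnesses with probability at most $p^q$. By the *OSSS inequality* [21], if a randomized algorithm decides the event and reads each coordinate with probability at most $\delta$, then $p(1-p)\le\delta\sum_i\mathrm{Inf}_i$. Here $\mathrm{Inf}_i$ is the probability that resampling coordinate $i$ changes the outcome.

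## 3 The universal law of short bars

Let $(M,f)$ and $(M',f')$ be sampled surfaces, each with either filtration. Primes refer to the second surface. The exponent $c\in(0,1/2)$ below is absolute, while $C$ and $a$ may depend on the two sampled surfaces, their embeddings and $\tau$.

**Theorem 1.** *(i) Suppose the profiles agree. For every $n$ there is a coupling $\pi_n$ of the two sampling distributions such that $n$ independent pairs drawn from $\pi_n$ satisfy*
$$\mathbf E\,d_{W,1}(F_k,F_k')\le Cn^{-c}\qquad\text{for all }k\ge0.$$
*(ii) Suppose the profiles differ. Then there is $a>0$ such that, under any couplings of the samples, $\mathbf P(d_{W,1}(F_0,F_0')\ge a\sqrt n)\to1$.*

**Theorem 2.** *For arbitrary profiles there is a coupling $\pi_n$ such that, with probability at least $1-Cn^{-c}$,*
$$\Big|\sum_{(b,d)\in F_1}\psi\Big(\log\frac db\Big)-\sum_{(b,d)\in F'_1}\psi\Big(\log\frac db\Big)\Big|\le n^{1/2-c}$$
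*simultaneously for all 1-Lipschitz $\psi$ with $\psi(0)=0$.*

The proof writes the diagram as an integral of local terms, sorted by their range. Terms of very long range are negligible. The means of the others depend only on the local density, up to a small error. Only the terms of shortest range fluctuate appreciably, and these can be coupled directly.

### 3.1 Scales and charts

Let $n$ be large and put
$$L=\sqrt n,\qquad T=\log n,\qquad t=L^{1/200},\qquad\omega=t^{-\alpha/2},\qquad S=L^{1/2}\omega^{1/4}.$$
Then $L^{0.49}\le S\le L^{1/2}$, and
$$S^4/L^2=\omega,\qquad n\omega/S^2=S^2=L\omega^{1/2}.\tag{1}$$
We write $x\lesssim y$ for $x\le CT^Cy$. An event is *overwhelming* if its complement has probability $O(n^{-q})$ for every $q$. The functionals of diagrams and clusters below are bounded by polynomials in $n$ and the number of points. Such complements can therefore be ignored in expectations.

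Multiply all lengths by $L$. Until Section 3.5, replace the sample by a Poisson process $\eta$ of intensity $f$ with respect to the new area. It has $n$ points on average. We call $\eta$ *regular* if every ball of radius $T$ contains at most $T^3$ points and every ball of radius $T^{2/3}$ contains at least one. Regularity is overwhelming.

Let $u$ be the geodesic distance to $\eta$, and let $\bar u$ be $u$ clipped to $[n^{-2},T]$. Define
$$v=h(u)=\begin{cases}\min(u,T)&\text{for degree }0,\\ \log(T/\bar u)&\text{for degree }1.\end{cases}$$
Let $H=\max h\le3T$. Let $\Pi$ be the degree-0 diagram of $v$, with its infinite bar ended at $H$. By duality, the second choice encodes the degree-1 bars in logarithmic coordinates. We treat both choices together. Counting vertices and edges of the nerve shows that $\Pi$ has $\lesssim n$ bars when $\eta$ is regular.

Subdivide a fixed smooth triangulation of $M$ into $O(n/S^2)$ *blocks*. Each has diameter at most $S$ and perimeter $O(S)$, and contains a ball of radius $S/C$. Around a point $o_A$ of each block $A$, choose an area-preserving chart on the disc $\mathbb D(100S)$ of radius $100S$. To obtain it, start from normal coordinates and replace the first coordinate by the integral of the area density along it. In this chart the metric tensor is $I+O(S^2/L^2)$, the Christoffel symbols are $O(S/L^2)$, and $\nabla^jf=O(L^{-j})$ for $j=1,2$.

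Define $\hat u$ and $\hat v=h(\hat u)$ using the Euclidean distance of the chart. On $\mathbb D(50S)$,
$$|v-\hat v|\le\varepsilon:=CTS^2/L^2.\tag{2}$$
The *critical radius* of $A$ is $r_A=\sqrt{\lambda_c/f(o_A)}$, and its *critical level* is $v_A=h(r_A)$. Near $r_A$, the map $h$ is uniformly bi-Lipschitz.

### 3.2 Large clusters

A *cluster* of a function is a connected component of one of its closed sublevel sets. Any two clusters, at any levels, are nested or disjoint.

**Lemma 1.** *Let $g$ be $v$ or $\hat v$, restricted to the closed disc $\mathbb D(50S)$. Statements (a) and (b) hold with overwhelming probability.*

*(a) For $t\le s\le S$, every disc of radius $s$ in $\mathbb D(10S)$ meets $\lesssim1$ pairwise disjoint clusters of diameter at least $s$.*

*(b) Each of $\{g\le v_A+\omega\}$ and $\{g\ge v_A-\omega\}$ contains a connected set, called a net, that meets every continuum of diameter at least $5t$ in $\mathbb D(10S)$.*

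*(c) A given unit square in $\mathbb D(10S)$ meets a cluster of level $v_A+\omega$ and diameter at least $t$ with probability $O(\omega^{\alpha/3})$.*

*Proof.* On the chart, the likelihood ratio of intensity $f$ against the constant intensity $f(o_A)$ has second moment $\exp(O(S^4/L^2))=1+O(\omega)$. By Cauchy–Schwarz, overwhelming events transfer from the constant intensity to $f$, and all probabilities change by $O(\omega^{1/2})$. So assume that the intensity is constant. By dilation, changing the radius by a factor $1+O(\delta)$ then amounts to changing the intensity by such a factor.

(a) We first show that, for regular $\eta$, a unit segment meets $\lesssim1$ disjoint clusters. Geodesic balls of radius at most $T$ are convex in the chart, because their boundaries have geodesic curvature at least $1/(2T)\gg S/L^2$. On the segment, $\min(u,T)$ is therefore a minimum of $\lesssim1$ quasi-convex functions, and the same holds for $\hat u$. Mark a minimizer of each function.

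In degree 0, every cluster meeting the segment contains a mark. In degree 1, cut the segment at the marks. On each piece all the functions are monotone, so the superlevel sets of their minimum are nested intervals. Two disjoint clusters thus cannot meet the same piece. This proves the claim. Using a unit grid, we conclude:
$$\text{a disc of radius }2T\text{ meets }\lesssim1\text{ disjoint clusters of diameter}\ge2.\tag{3}$$

Now take $N$ clusters as in (a), and cover the disc by squares of side $s/10$. Each cluster crosses, the short way, one of the four $\frac s{10}\times\frac{3s}{10}$ rectangles surrounding such a square. So some rectangle $Q$ is crossed by $N/C$ clusters, say from left to right. We may assume that there are at least two.

Let $B_i$ be a crossing component of the intersection of the $i$-th cluster with $Q$. Let $U_i$ be a component of $Q\setminus B_i$ that contains another $B_j$. Since $Q$ is unicoherent, the relative boundary of $U_i$ is connected. It lies in $B_i$, meets the left and right sides, and $g$ is constant on it. Approximate these disjoint continua, to within distance 1, by disjoint crossing arcs on which $\hat v$ stays within $2\varepsilon$ of a constant.

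The arcs are ordered from bottom to top, and a segment joining two of them meets all those in between. By (3), we can select $\gtrsim N$ arcs at mutual distance at least $T$. Each lies in $\{\hat u\le r_A+C\varepsilon\}$ or in $\{\hat u>r_A-C\varepsilon\}$. Since $\varepsilon S^2=O(T\omega)\to0$, (P1) bounds the probability of either kind of crossing away from 1. Separated arcs are witnessed by disjoint sets of unit cells. By Reimer's inequality, $T^2$ such arcs of one kind occur with probability at most $e^{-T^2/C}$. A union bound over polynomially many rectangles proves (a).

(b) Let $p(\lambda)$ be the probability that unit discs of intensity $\lambda$ cross a rectangle with sides of order $t$, in a given direction. For $\lambda\le\lambda_c$, choose at random one of order $t$ unit-spaced lines separating the two sides, and explore the occupied components meeting it. For $\lambda\ge\lambda_c$, do the same for the vacant set and the other pair of sides. Either procedure decides the event. By (P2) and monotonicity, it reads each unit cell with probability $O(t^{-\alpha})$.

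The Poisson Poincaré inequality within each cell and the Margulis–Russo formula [18] give $\sum_i\mathrm{Inf}_i\le2\lambda p'(\lambda)$. Hence $p'\ge t^\alpha p(1-p)/C$ near $\lambda_c$. By (P1), at intensities $\lambda_c(1\pm\omega/C)$ the value of $p$ is within $O(\exp(-t^{\alpha/2}/C))$ of 1 and 0, respectively.

Since $\varepsilon\ll\omega$, with overwhelming probability both sets in (b) cross lengthwise every $3t\times t$ and $t\times3t$ rectangle of the grid $t\mathbb Z^2$ in $[-20S,20S]^2$. The unions of these crossings are the nets.

(c) The event forces $\{\hat u\le r_A+C\omega\}$ or $\{\hat u>r_A-C\omega\}$ to join the square to distance $\omega^{-1/3}$. On a region of area $O(\omega^{-2/3})$, changing the intensity by $O(\omega)$ changes probabilities by $O(\omega^{1/3})$. Now apply (P2). $\square$

### 3.3 A local formula for the diagram

Let $g$ be $v$ or $\hat v$. For $r\ge g(x)$, let $K_r(x)$ be the cluster of $x$ at level $r$. Let $|K_r(x)|$ be its area and $b_r(x)$ the minimum of $g$ on it. Call $r$ *active* if $r\ge b_r(x)+n^{-2}$. Since $g$ is $Cn^2$-Lipschitz, clusters at active levels have area at least $n^{-8}/C$.

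For an interval $I=[\rho,\rho')\subset[0,H]$ of active levels, define
$$G(x)(\phi)=\int_I\frac{\partial_2\phi(b_r(x),r)}{|K_r(x)|}\,dr,\qquad W(x)=\frac1{|K_\rho(x)|},\qquad V(x)=W(x)+\sum_r\frac1{|K_r(x)|}.$$
The sum runs over the jumps of the decreasing step function $r\mapsto b_r(x)$ in $(\rho,\rho')$. All three quantities are zero if $I$ is empty.

Put $I^\theta=\{r\in I:|K_r(x)|<1/\theta\}$, and let $q_\theta$ be the number of values that $b_r(x)$ takes on $I^\theta$. Then
$$G(x)(\phi)=\int_0^\infty\!\!\int_{I^\theta}\partial_2\phi(b_r(x),r)\,dr\,d\theta,\qquad V(x)=\int_0^\infty q_\theta\,d\theta.\tag{4}$$
The inner integral is an alternating sum of $\phi$ over the $2q_\theta$ corners of a monotone staircase. The corners lying in any square are consecutive. So $G(x)$ is a signed measure on $[0,H]^2$, and
$$\|G\|\le|I|\,W,\qquad|G|\le2V,\qquad|G|_\square\le W.\tag{5}$$

At a jump $r$, call $E=\bigcup_{r'<r}K_{r'}(x)$ the *dying set*. Let $x$ range over a set $U$, with $I$ depending on $x$. Let $N_1$ be the largest number of disjoint clusters among the $K_\rho(x)$, and let $N_2$ be the number of dying sets that occur. Then
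$$\int_UW\lesssim N_1,\qquad\int_U(V-W)\le N_2.\tag{6}$$
Indeed, the clusters $K_\rho(x)$ form at most $N_1$ chains under inclusion, so $\{W>\theta\}$ has area at most $\min(N_1/\theta,Cn)$. Integrating over $\theta\le Cn^8$ gives the first bound. For the second, each jump contributes at most $\mathbf 1_E(x)/|E|$.

For $g=v$, both $N_1$ and $N_2$ are at most the number of bars of $\Pi$. For $g=\hat v$, both are at most the number of local minima in the clusters concerned, since a dying set is determined by any of its minimizers. For regular $\eta$, these minima are sample points in degree 0 and Voronoi vertices in degree 1. There are $\lesssim1$ of them per unit square.

We now sort the terms by range. Let $\lambda_A$ be $f(o_A)$ rounded to a grid of mesh $L^{-1/4}$, whose offset will be chosen in Section 3.5. Set
$$s_{-1}=0,\qquad s_0=t^2/\sqrt{\lambda_A},\qquad s_j=2^{j-J}S\quad(1\le j\le J),$$
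with $J$ chosen so that $s_0<s_1\le Cs_0$ for all blocks. For $x\in A$, use $g=\hat v$ in the chart of $A$. Let $I_j(x)$ consist of the active levels at which $K_r(x)$ lies in the open disc $B(x,s_j)$ but not in $B(x,s_{j-1})$. This defines $G_j,W_j,V_j$, which depend only on the points in $B(x,2s_j)$.

**Lemma 2.** *Let $U\subset M$ have diameter $O(s_j)$. For $j=0$, with overwhelming probability $\int_UV_0\lesssim t^4$. For $j\ge1$, with overwhelming probability $\int_UW_j\lesssim1$ and $|I_j(x)|\le2\omega$ on $U$. Moreover, $\mathbf E\int_UV_j\lesssim s_j^2\omega^{\alpha/3}$ for $j\geq1$.*

*Proof.* Since $U$ meets $O(1)$ blocks, we may assume $U\subset A$. The case $j=0$ follows from (6) by counting local minima. For $j\ge1$, the clusters have diameter at least $s_{j-1}$, so Lemma 1(a) and (6) bound $\int_UW_j$.

These clusters meet both nets and contain neither. Hence $I_j(x)\subset[v_A-\omega,v_A+\omega]$. A minimizer of a dying set therefore lies within $O(s_j)$ of $U$, in a unit square for which the event of Lemma 1(c) occurs. So $\mathbf EN_2\lesssim s_j^2\omega^{\alpha/3}$. This bound exceeds 1, and (6) finishes the proof. $\square$

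**Lemma 3.** $\ \mathbf E\big\|\Pi-\sum_{j=0}^J\int_MG_j(x)\,dx\big\|\lesssim S^2.$

*Proof.* Define $\tilde G(x)$ like $\hat G(x)=\sum_jG_j(x)$, but with $v$ in place of $\hat v$. For almost every $r$, the bars alive at $r$ correspond to the components $K$ of $\{v\le r\}$, and their births are $\min_Kv$. Thus
$$\Pi(\phi)=\int_0^H\sum_K\partial_2\phi(\min\nolimits_Kv,r)\,dr.$$
Spread each summand uniformly over $K$. Inactive levels cost at most $n^{-2}$ per bar, so
$$\Big\|\Pi-\int_M\tilde G\Big\|\le n^{-2}|\Pi|+\int_0^HN(r)\,dr,$$
where $N(r)$ counts the components of diameter at least $S/2$.

Call a block *critical* at $r$ if $|r-v_A|\le\omega$. By Lemma 1(a), each critical block meets $\lesssim1$ of these large components. Consider a large component that meets no critical block. By Lemma 1(b), every block $A$ that it meets has $r>v_A+\omega$. The component then contains the net in $\{v\le v_A+\omega\}$, and so meets every block adjacent to $A$. As $M$ is connected, it contains this net for every block. There is therefore at most one such component. Each block is critical for a set of levels of length $2\omega$, so (1) gives
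$$\int_0^HN(r)\,dr\lesssim1+\omega n/S^2\lesssim S^2.$$

It remains to compare $\tilde G(x)$ with $\hat G(x)$. Neither changes if we take clusters inside the closed disc $\bar B(x,S)$ and stop when they reach its boundary. By (2),
$$\tilde K_r\subset\hat K_{r+\varepsilon},\qquad\hat b_{r+\varepsilon}\le\tilde b_r+\varepsilon,$$
and the same holds with the roles exchanged. The interval $I^\theta$ starts at the first active level. It ends at the first active level at which the cluster has area at least $1/\theta$ or reaches the boundary. Both endpoints thus differ by at most $\varepsilon$ between the two functions.

Remove the $\varepsilon$-neighborhoods of these endpoints and of the jumps of $\tilde b$. What remains splits into $O(\tilde q_\theta+\hat q_\theta)$ intervals on which $\tilde b$ and $\hat b$ are constant and differ by at most $\varepsilon$. On each interval the integrals of $\partial_2\phi$ are differences of values of $\phi$, so they agree up to $2\varepsilon$. By (4),
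$$\|\tilde G(x)-\hat G(x)\|\le C\varepsilon\big(\tilde V(x)+\hat V(x)\big).$$
By (6), the right side has integral $\lesssim\varepsilon n\lesssim S^2$. $\square$

### 3.4 Means and fluctuations

Let $\mathbf E_\lambda$ refer to the Euclidean plane with constant intensity $\lambda$. Lemmas 1 and 2 hold there by the same proofs, uniformly for $\lambda$ in a compact subset of $(0,\infty)$, and also with $S$ multiplied by a constant. By stationarity,
$$\mathbf E_\lambda W_0(0)\lesssim1,\qquad\mathbf E_\lambda W_j(0)\lesssim s_j^{-2}\quad(j\ge1).\tag{7}$$
Put $\nu(\lambda)=\sum_j\mathbf E_\lambda G_j(0)$. This does not depend on the intermediate radii $s_0,\dots,s_{J-1}$.

**Lemma 4.** *Uniformly in $x\in M$,*
$$\Big\|\sum_j\mathbf EG_j(x)-\nu(f(x))\Big\|\lesssim S^2/n.$$
*In degree 1 we also have $\|\nu(\lambda)-\lambda\nu(1)\|_0\lesssim S^2/n$.*

*Proof.* On $B(x,2s_j)$, the likelihood ratio $\mathcal L$ of intensity $f$ against the constant $\lambda=f(x)$ satisfies
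$$\log\mathcal L=\sum_{y\in\eta}\log\frac{f(y)}{\lambda}-\int(f(y)-\lambda)\,dy.$$
Let $\Lambda=\sum_{y\in\eta}\langle\nabla f(x),y-x\rangle/\lambda$, summed over the same disc. Under $\mathbf E_\lambda$, Bernstein's inequality gives $|\Lambda|\lesssim s_j^2/L\le\omega^{1/2}$ with overwhelming probability. Taylor expansion then gives
$$|\mathcal L-1-\Lambda|\lesssim s_j^4/L^2.$$
The exceptional event is harmless because $\mathcal L$ has bounded second moment.

Reflection through $x$ preserves $G_j(x)$ and changes the sign of $\Lambda$. So $\mathbf E_\lambda[\Lambda G_j(x)]=0$. By (5) and (7), the total error is
$$\lesssim L^{-2}\Big(t^8+\sum_{j\ge1}s_j^2\Big)\lesssim S^2/n.$$

For the second claim, dilate the plane by $\sqrt\lambda$. The intensity becomes 1, areas are multiplied by $\lambda$, and $\hat v$ is shifted by a constant. The functions $\psi(d-b)$ do not see this shift. On these functions, $\nu(\lambda)/\lambda$ therefore equals $\nu(1)$ computed with the radius $S$ and both clipping thresholds multiplied by $\sqrt\lambda$.

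By (5) and Lemma 2, the change of radius costs $\lesssim\omega/S^2=S^2/n$. The thresholds matter only if regularity fails or two points within distance $O(S)$ of the origin are $O(n^{-2})$ apart. The latter has probability $O(S^2n^{-4})$. Averaging $x$ over a unit square, on which $\int W\lesssim S^2$ by (6), shows that this contribution is negligible. $\square$

**Lemma 5.** *Let $\xi_i$ be random signed measures on $[0,H]^2$ that split into $O(1)$ families, each consisting of independent measures. Then*
$$\mathbf E\Big\|\sum_i(\xi_i-\mathbf E\xi_i)\Big\|\lesssim\Big(\sum_i\mathbf E\big[|\xi_i|\,|\xi_i|_\square\big]\Big)^{1/2}+n^{-2}\sum_i\mathbf E|\xi_i|.$$

*Proof.* It suffices to treat one family. Let $\xi$ be its centered sum, and let $\mathcal Q_q$ be the partition of $[0,H]^2$ into $4^q$ equal squares. Approximating $\phi$ successively by its values at their centers gives
$$\|\xi\|\le CH\sum_{q\le3T}2^{-q}\sum_{Q\in\mathcal Q_q}|\xi(Q)|+CHn^{-2}|\xi|.$$
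The $q$-th summand is at most $(\sum_Q\xi(Q)^2)^{1/2}$. By independence,
$$\mathbf E\sum_Q\xi(Q)^2\le\sum_i\mathbf E\sum_Q\xi_i(Q)^2\le\sum_i\mathbf E\big[|\xi_i|\,|\xi_i|_\square\big].\qquad\square$$

For $j\ge1$, partition $M$ into the $O(n/s_j^2)$ Voronoi cells $U_i$ of a maximal $s_j$-separated set, and put $\xi_i=\int_{U_i}G_j$. Cells more than $Cs_j$ apart depend on disjoint parts of $\eta$, so Lemma 5 applies. By (5) and Lemma 2, its right side is $\lesssim(n\omega^{\alpha/3})^{1/2}$.

Write $Y=\int_MG_0$ and $\kappa=\alpha^2/2400$, so that $L\omega^{\alpha/6}=L^{1-\kappa}$. Summing over $j$ and using Lemmas 3 and 4, we obtain
$$\mathbf E\Big\|\Pi-\int_M\nu(f(x))\,dx-(Y-\mathbf EY)\Big\|\lesssim L^{1-\kappa}.\tag{8}$$

### 3.5 The coupling

*Proof of Theorems 1(i) and 2.* For Theorem 2, work in degree 1 and read $\|\cdot\|_0$ for $\|\cdot\|$.

**The deterministic term.** The integral in (8) equals $n\,\mathbf E[\nu(f(X))/f(X)]$, which depends only on the profile. For Theorem 2, Lemma 4 shows that it is within $\lesssim S^2$ of $n\nu(1)$ on both surfaces.

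**Matching patches.** In the chart of each block $A$, take a square grid of side $t^{20}/\sqrt{\lambda_A}$. The squares contained in $A$ are *patches* with *label* $\lambda_A$. They cover all but a fraction $O(t^{20}/S)=O(L^{-1/4})$ of the surface.

Within a block, $f$ varies by $O(S/L)$. By averaging, choose the offset of the rounding grid so that $f$ and $f'$ are that close to a rounding threshold only on an area $O(nL^{-1/4})$. Elsewhere, the label is the rounded value of the density.

If the profiles agree, each rounded value occupies the same area on both surfaces. We can then pair all but a fraction $O(L^{-1/4})$ of the patches with patches of equal label, and identify paired patches by translations.

For Theorem 2, note that each patch contains $t^{40}(1+O(L^{-1/4}))$ points on average. The numbers of patches on the two surfaces thus agree up to a fraction $O(L^{-1/4})$. Pair them arbitrarily and identify them by dilations.

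In both cases, the intensity measures on paired patches agree up to a factor $1+O(L^{-1/4})$. Couple their minimum through the identification, and couple the remaining mass arbitrarily. This defines $\pi_n$. A Poisson process of intensity $n\pi_n$ produces $\eta$ and $\eta'$. Each is the union of a Poisson process of *common* points and an independent Poisson process of *leftover* points.

**The fluctuating term.** The *core* of a paired patch consists of its points at distance at least $2s_0$ from the boundary. Let $Z$ be the integral of $G_0$ over all cores, computed from the common points alone. For Theorem 1, $Z=Z'$. For Theorem 2, the dilations match the radii $s_0$, so only clipping can make a difference. As in Lemma 4, this gives $\mathbf E\|Z-Z'\|_0\lesssim1$.

Split $Y-Z=\sum_i\xi_i$ over cells of size $t^2$. By (6), $|\xi_i|\lesssim t^4$ with overwhelming probability. Also, $\xi_i=0$ unless the cell leaves the cores or has a leftover point within $O(t^2)$. The expected fraction of such cells is $O(t^{-18}+t^4L^{-1/4})=O(t^{-18})$. Lemma 5 gives
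$$\mathbf E\|(Y-Z)-\mathbf E(Y-Z)\|\lesssim(nt^{-4}\cdot t^8\cdot t^{-18})^{1/2}=Lt^{-7}.$$
The same holds on $M'$. Together with (8), this yields
$$\mathbf E\|\Pi-\Pi'\|\lesssim L^{1-\kappa}.\tag{9}$$

**Fixed sample size.** Filter the full simplex on the sample by the intrinsic Čech radius. In degree 0, cap the radius at $T$. In degree 1, clip it to $[n^{-2},T]$ and take its logarithm. By the nerve theorem and duality, the resulting diagram agrees with $\Pi$ up to $O(1)$ bars and, in degree 1, an isometry preserving $d-b$.

Deleting a point amounts to raising all simplices that contain it to the top value. For at most $2n$ sample points, cellular stability shows that this changes $\Pi$ by $\lesssim1$ in expectation.

Let $\Delta_q$ be the left side of (9) for exactly $q$ independent pairs from $\pi_n$. A Poisson variable of mean $n$ lies within $L^{1-\kappa/2}$ of $n$ with probability at least $L^{-\kappa/2}/C$. By (9), some $q$ in this range has $\Delta_q\lesssim L^{1-\kappa/2}$. Since $|\Delta_q-\Delta_n|\lesssim|q-n|$, we get
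$$\Delta_n\lesssim L^{1-\kappa/2}.\tag{10}$$

**Ambient balls.** Consider a simplex of ambient or intrinsic radius at most $T$, and project orthogonally to the tangent plane at one vertex. This map is 1-Lipschitz on the ambient space. On the part of $M$ within $O(T)$ of the vertex, it distorts geodesic distances by a factor $1+O(T^2/n)$. So the two Čech radii agree up to that factor.

A regular sample has $\lesssim n$ such simplices in each fixed dimension. By cellular stability, the ambient and intrinsic diagrams are at distance $\lesssim1$, in linear or logarithmic coordinates. This also settles the degrees $k\ge2$, in which the intrinsic filtration has no short bars.

**Conclusion.** For a regular sample, all short bars die before $T$, and discarding the long bars costs $O(T)$. For Theorem 1(i), undoing the logarithm costs a factor $T$, and undoing the lower clipping costs $n^{-2}$ per bar. Dividing lengths by $L$ turns (10) into a bound $\lesssim n^{-\kappa/4}$.

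For Theorem 2, the lower clipping has no effect outside an event of probability $O(n^{-3})$. Markov's inequality applied to (10) gives the claim. Both statements hold with $c=\kappa/10$. $\square$

*Proof of Theorem 1(ii).* Return to the original units, and let $\beta_0(r)$ be the number of components at radius $r$. For each $r>0$,
$$n^{-1}\beta_0(r/\sqrt n)\to\mathbf E\,\chi\big(r\sqrt{f(X)}\big)\quad\text{in probability},$$
where $\chi(r)$ is the number of components per unit area for $r$-discs around a unit-rate planar Poisson process [13]. For either filtration, this follows by writing $\beta_0$ as the sum over points of the reciprocal component size. Components with more than $q$ points contribute at most $n/q$, and the rest is a local statistic.

The function $\chi$ decreases from 1 and satisfies $\chi(r)\le1/(\pi r^2)$. So it is the tail function of a positive variable $R$ with $0<\mathbf ER^\gamma<\infty$ for $0<\gamma<2$. The limit above is the tail function of $R/\sqrt{f(X)}$, with $R$ independent of $X$.

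If the limits for the two surfaces agreed almost everywhere, then $\mathbf Ef(X)^{-\gamma/2}=\mathbf Ef'(X')^{-\gamma/2}$ for $0<\gamma<2$. Since $\log f$ and $\log f'$ are bounded, the profiles would agree. Hence the limits differ in $L^1$ on a bounded interval. The $L^1$ distance between Betti curves is at most $2d_{W,1}$, and the claim follows. $\square$

## 4 Two-sample testing

### 4.1 Torus vs. sphere

The results of this subsection apply in particular to uniform samples from a torus and a sphere of equal area.

**Corollary 1.** *Suppose the profiles agree and $\beta_k(M)=\beta_k(M')$. Keep all degree-$k$ bars born before $\tau$, and end the long ones at $\tau$. For every fixed stable kernel, the maximum mean discrepancy between the two diagram laws is $O(n^{-c})$.*

*Proof.* The discrepancy is at most the expected distance between the feature vectors under any coupling. Use Theorem 1(i) for the short bars. With overwhelming probability, the long bars are equal in number and are born by $O(n^{-1/2}\log n)$. $\square$

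The condition on Betti numbers is automatic in degree 0. There, a small measurement error allows us to cover all tests, stable or not.

**Proposition 1.** *Suppose the profiles agree. Add independent Cauchy errors of scale $n^{-1/2-c/5}$ to the death times in $F_0$ and $F_0'$. The laws of the two resulting unordered lists are at total variation distance $O(n^{-c/3})$. Hence the power of any two-sample test based on $N$ independent such lists per surface exceeds its level by at most $O(Nn^{-c/3})$.*

*Proof.* Multiply lengths by $L$, so that the errors have scale $\delta=n^{-c/5}$. Condition on a regular coupled pair of samples. Each has $n-1$ death times in $[0,T]$. After sorting, $\sum_i|d_i-d_i'|\le2L\,d_{W,1}(F_0,F_0')$.

Let $p_d$ be the Cauchy density with center $d$ and scale $\delta$. Let $p_*$ be the one with center 0 and scale $T$. For $d,d'\in[0,T]$, direct computation gives
$$p_d\ge\frac{\delta}{3T}\,p_*,\qquad|p_d-p_{d'}|\le\frac{3T}{\delta^2}\,|d-d'|\,p_*.$$
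Replace $d_i$ by $d_i'$, one index at a time. By the first inequality, each other observation can be drawn from $p_*$ with probability $\delta/(3T)$, and from a residual law otherwise. Condition on which $q$ observations come from $p_*$, and on the residual observations.

Shuffle the $i$-th observation among these $q$. The resulting vector has density $(q+1)^{-1}\sum_l(p_{d_i}/p_*)(y_l)$ with respect to $p_*^{\otimes(q+1)}$. Replacing $d_i$ changes this density by an average of independent centered terms. Its $L^1$ norm is at most $3T\delta^{-2}|d_i-d_i'|/\sqrt{q+1}$.

Since $\mathbf E(q+1)^{-1/2}\lesssim(n\delta)^{-1/2}$, the total variation distance is
$$\lesssim\delta^{-5/2}\,\mathbf E\,d_{W,1}(F_0,F_0')+n^{-1}\lesssim n^{-c/2}.$$
The statement on tests follows by subadditivity over independent lists. $\square$

### 4.2 The role of dimension

**Proposition 2.** *Let $M,M'$ be closed connected Riemannian $m$-manifolds of unit volume, $m\ge2$, with different total scalar curvatures. For uniform samples, the intrinsic filtration and all large $n$, every coupling satisfies $\mathbf E\,d_{W,1}(F_0,F_0')\ge an^{1-3/m}$, for some $a>0$.*

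*Proof.* Join sample points at distance at most $r$. This graph has $n-e(r)+z(r)$ components, where $e$ counts edges and $z$ is the cycle rank. Let $\Theta$ be the integral of this number over $0\le r\le\rho=\rho_0n^{-1/m}$, with $\rho_0$ a small constant. With overwhelming probability, $|\Theta-\Theta'|\le4d_{W,1}(F_0,F_0')$.

A geodesic $r$-ball has the Euclidean volume times $1-\mathrm{Scal}\,r^2/(6(m+2))+O(r^4)$. The edge terms in $\mathbf E\Theta$ and $\mathbf E\Theta'$ therefore differ by at least $n\rho^3\rho_0^m/C$.

For the cycle terms, share the cycle rank of each component equally among its vertices, and consider the first sample point. Take volume-preserving charts around $X_1$ and $X_1'$ with metrics $I+O(|y|^2)$. Couple the other points so that they have equal coordinates in these charts. Let $q$ be the size of the component of the origin in the Euclidean $2\rho$-graph. Counting trees gives $\mathbf P(q\ge j)\le(C\rho_0^m)^{j-1}$.

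Outside the negligible event $q\ge1/(C\rho)$, the two components of the first point agree for all $r\le\rho$ outside a set of length $Cq^4\rho^3$. The share of that point is at most $q$, and it is zero if $q\le2$. So the cycle terms differ by $O(n\rho^3\rho_0^{2m})$. For small $\rho_0$, the edge terms dominate. $\square$

Thus Theorem 1(i) fails for every $m\ge3$, even for two metrics on the same manifold. For $m=2$, the Gauss–Bonnet theorem shows that the rate for a torus and a sphere cannot be faster than $n^{-1/2}$.

## 5 Discussion

On a closed surface and below the radius $\tau$, stable statistics of a large sample asymptotically see only the Betti numbers and the profile. For uniform sampling, the short bars can therefore be simulated on a flat torus of the same area, with vanishing 1-Wasserstein error. For Lipschitz sums of logarithmic ratios, a single flat torus serves for all surfaces and densities, with an error below the central limit scale. The degree-0 separation observed in [17] is compatible with these results, but for stable kernels it must fade as the point clouds grow.

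Our exponent $c$ is small, and its best value is open. We have not treated surfaces with boundary, Vietoris–Rips diagrams in positive degree, or ambient bars beyond $\tau$. We also do not know whether the perturbation in Proposition 1 can be removed.

## References

[1] D. Ahlberg, V. Tassion, and A. Teixeira. Sharpness of the phase transition for continuum percolation in $\mathbb R^2$. *Probab. Theory Related Fields*, 172, 2018.

[2] M. Aizenman, A. Burchard, C.M. Newman, and D.B. Wilson. Scaling limits for minimal and random spanning trees in two dimensions. *Random Structures Algorithms*, 15, 1999.

[3] K.S. Alexander. The RSW theorem for continuum percolation and the CLT for Euclidean minimal spanning trees. *Ann. Appl. Probab.*, 6, 1996.

[4] C. Arnal, D. Cohen-Steiner, and V. Divol. Wasserstein convergence of Čech persistence diagrams for samplings of submanifolds. arXiv:2406.14919, 2024.

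[5] R. Arratia, S. Garibaldi, and A.W. Hales. The van den Berg–Kesten–Reimer operator and inequality for infinite spaces. *Bernoulli*, 24, 2018.

[6] O. Bobrowski and P. Skraba. On the universality of random persistence diagrams. arXiv:2207.03926, 2022.

[7] O. Bobrowski and P. Skraba. Universality in random persistent homology and scale-invariant functionals. Preprint, 2024.

[8] P. Bubenik. Statistical topological data analysis using persistence landscapes. *JMLR*, 16, 2015.

[9] D. Cohen-Steiner, H. Edelsbrunner, and J. Harer. Extending persistence using Poincaré and Lefschetz duality. *Found. Comput. Math.*, 9, 2009.

[10] V. Divol and T. Lacombe. Understanding the topology and the geometry of the space of persistence diagrams via optimal partial transport. *J. Appl. Comput. Topol.*, 5, 2021.

[11] V. Divol and W. Polonik. On the choice of weight functions for linear representations of persistence diagrams. *J. Appl. Comput. Topol.*, 3, 2019.

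[12] H. Duminil-Copin, A. Raoufi, and V. Tassion. Subcritical phase of $d$-dimensional Poisson–Boolean percolation and its vacant set. *Ann. H. Lebesgue*, 3, 2020.

[13] A. Goel, K.D. Trinh, and K. Tsunoda. Strong law of large numbers for Betti numbers in the thermodynamic regime. *J. Stat. Phys.*, 174, 2019.

[14] T. Hayashi, S. Nomoto, and R. Suzuki. Boundary-moment universality and curvature corrections in random geometric graphs on Riemannian manifolds. arXiv:2608.26662, 2026.

[15] Y. Hiraoka, T. Shirai, and K.D. Trinh. Limit theorems for persistence diagrams. *Ann. Appl. Probab.*, 28, 2018.

[16] H. Kesten and S. Lee. The central limit theorem for weighted minimal spanning trees on random points. *Ann. Appl. Probab.*, 6, 1996.

[17] R. Kwitt, S. Huber, M. Niethammer, W. Lin, and U. Bauer. Statistical topological data analysis – a kernel perspective. In *NIPS*, 2015.

[18] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

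[19] U. Lim, O. Bobrowski, and P. Skraba. Universal topological statistics on triangulated singular spaces. arXiv:2607.27535, 2026.

[20] P. Niyogi, S. Smale, and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.*, 39, 2008.

[21] R. O'Donnell, M. Saks, O. Schramm, and R. Servedio. Every decision tree has an influential variable. In *FOCS*, 2005.

[22] J. Reininghaus, S. Huber, U. Bauer, and R. Kwitt. A stable multi-scale kernel for topological machine learning. In *CVPR*, 2015.

[23] P. Skraba and K. Turner. Wasserstein stability for persistence diagrams. arXiv:2006.16824, 2020.

[24] S. Vishwanath, K. Fukumizu, S. Kuriki, and B. Sriperumbudur. Statistical invariance of Betti numbers in the thermodynamic regime. arXiv:2001.00220, 2020.

[25] J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 25, 2019.
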